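# Sharp Thresholds for Saddle Avoidance in Conditioned Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Conditioned* stochastic gradient descent (SGD) multiplies each stochastic gradient by a positive definite matrix computed from the past. Near a nondegenerate minimizer, only the limit of these matrices is known to matter. We show that this principle fails at saddle points, and we determine exactly when strict saddles are avoided whatever the conditioning. With learning rates $\alpha k^{-\beta}$, this happens if and only if $\beta\le 1/2$ for objectives of finite smoothness, $\beta<2/3$ for infinitely differentiable objectives, and $\beta\le 2/3$ for analytic ones. Each analytic saddle has its own threshold, which we identify. Beyond the thresholds, matrices that converge uniformly to a constant can drive the iterates into the saddle with positive probability. The avoidance results use no invariant manifold and apply to AdaGrad on every $C^2$ objective. They also yield a global efficiency theorem for a stochastic Newton method on non-convex objectives.

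## 1 Introduction

We study the problem
$$\min_{\theta\in\mathbb R^d}\{F(\theta)=\mathbb E_\xi[f(\theta,\xi)]\}$$
when $F$ is smooth but not convex and only unbiased gradient estimates $g(\theta,\xi)$ are available. Natural gradient, stochastic quasi-Newton and adaptive gradient methods share the form
$$\theta_{k+1}=\theta_k-\gamma_{k+1}C_k\,g(\theta_k,\xi_{k+1}),\qquad k\ge0,$$
where the *conditioning matrix* $C_k$ may depend on the whole past.

Leluc and Portier (2023) proved a continuity principle for this class. If $\theta_k$ converges to a nondegenerate minimizer and $C_k\to C$, at any rate, then the limit law is that of the oracle algorithm using $C$. The way $C_k$ is computed plays no role. Convergence to a minimizer is a hypothesis of their theorem, and they name objectives with saddle points as an open direction. The oracle algorithm is known to avoid strict saddles. This paper asks whether conditioned SGD does too, however $C_k$ is computed.

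**Related work.** Almost sure avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996); see also Benaïm (1999) and Mertikopoulos et al. (2020). The proofs build a center-stable manifold for the mean dynamics and show that the noise pushes the iterates off it.

This approach has been adapted to particular conditioning rules. Barakat et al. (2021) treat Adam-type methods, Gadat and Gavra (2022) treat AdaGrad and RMSProp-type methods, and Antonakopoulos et al. (2022) treat deterministic AdaGrad. Muşat and Boumal (2026) prove a center-stable set theorem for non-autonomous iterations. Qiu et al. (2026) develop a pathwise Lyapunov–Perron method that weakens the excitation and smoothness assumptions. Such arguments need regular dependence of the update on the state, or a fast-decaying perturbation of a fixed dynamics. A general sequence $(C_k)$ offers neither. Finite-horizon results (Ge et al., 2015; Staib et al., 2019) give approximate second-order stationarity at some iterate, with parameters tuned to the accuracy.

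**Contributions.** For $\gamma_k=\alpha k^{-\beta}$, we characterize when strict saddles are avoided by *every* adapted sequence $(C_k)$ with eigenvalues bounded away from $0$ and $\infty$.

| Setting | Avoidance for every conditioning |
|---|---|
| All $C^r$ objectives, $2\le r<\infty$, all dimensions | if and only if $\beta\le1/2$ |
| All $C^\infty$ objectives, all dimensions | if and only if $\beta<2/3$ |
| All analytic objectives | if and only if $\beta\le2/3$ |
| One analytic saddle of valley order $p$, with $\beta<1$ | if and only if $\beta\le \frac{2(p-1)}{3p-4}$ |
| One saddle with invertible Hessian $H$, with $\beta<1$ | always |
| The same, with $\beta=1$ and $C_k\to C$ | if and only if $CH$ has no eigenvalue in $(0,\frac1{2\alpha}]$ |

The first line says that universal avoidance holds exactly when the Robbins–Monro condition $\sum_k\gamma_k^2<\infty$ *fails*. Every negative statement is proved with matrices converging to a constant, so the continuity principle does not extend to saddles. In the first five lines, the positive statements do not require $(C_k)$ to converge.

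**Outline.** Section 2 gives the setting. Section 3 contains the main results and their consequences for asymptotic optimality. Section 4 treats adaptive gradient methods, and Section 5 concludes. The proofs are in the appendix.

## 2 Mathematical background

### 2.1 Problem setup

Throughout, $F$ is of class $C^2$. A point $\theta^\circ$ is a *strict saddle* if $\nabla F(\theta^\circ)=0$ and $\nabla^2F(\theta^\circ)$ has a negative eigenvalue. The Hessian may be singular and the saddle need not be isolated.

Let $(\mathcal F_k)$ be a filtration and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The iterates $\theta_k$ and the noise variables $w_k$ are adapted, where
$$w_{k+1}=\nabla F(\theta_k)-g(\theta_k,\xi_{k+1}),\qquad \Gamma_k=\mathbb E_k[w_{k+1}w_{k+1}^\top].$$
The sampling policy may depend on the past. We fix an event $\mathcal B$ on which $\sup_k\|\theta_k\|<\infty$. The natural choice is the event of boundedness itself, which contains every convergent trajectory.

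**Assumption 1 (Learning rates).** $\gamma_k=\alpha k^{-\beta}$ with $\alpha>0$ and $\beta\in(0,1]$.

**Assumption 2 (Noise).** $\mathbb E_k[w_{k+1}]=0$. Almost surely on $\mathcal B$, $\liminf_k\lambda_{\min}(\Gamma_k)>0$ and $\sup_k\mathbb E_k\|w_{k+1}\|^q<\infty$ for every $q\geq 1$.

The moment condition holds for Gaussian noise and for uniform sampling from a finite sum of smooth losses.

### 2.2 Saddle avoidance for standard SGD

Suppose that $F$ is $C^3$, $\beta\in(1/2,1]$, the noise is i.i.d. nondegenerate Gaussian, and $C_k\equiv C$ is constant. Then $\mathbb P(\theta_k\to\theta^\circ)=0$ for every strict saddle (Brandière and Duflo, 1996).

That result tolerates a square-summable perturbation of the drift. For conditioned SGD the perturbation is $(C_k-C)\nabla F(\theta_k)$, and the convergence $C_k\to C$ does not make it square-summable.

## 3 The saddle points of conditioned stochastic gradient descent

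### 3.1 Framework and examples

We allow a small remainder, which will be useful for momentum methods:
$$\theta_{k+1}=\theta_k-\gamma_{k+1}\big\{C_k(\nabla F(\theta_k)-w_{k+1})+b_{k+1}\big\}.\tag{1}$$

**Assumption 3 (Conditioning).** $C_k$ is symmetric and $\mathcal F_k$-measurable. Almost surely on $\mathcal B$,
$$0<\liminf_k\lambda_{\min}(C_k)\le\limsup_k\lambda_{\max}(C_k)<\infty.$$

**Assumption 4 (Remainder).** $b_k$ is $\mathcal F_k$-measurable, and $b_k=O(\sqrt{\gamma_k})$ almost surely on $\mathcal B$.

**Definition 1.** Fix $F$ and the learning rates, and let $\theta^\circ$ be a strict saddle.

- It is *always avoided* if $\mathbb P(\mathcal B\cap\{\theta_k\to\theta^\circ\})=0$ for every recursion (1) satisfying Assumptions 2–4.
- It is *attainable with limit* $C\succ0$ if the following holds for i.i.d. $\mathcal N(0,\Gamma)$ noise, for any $\Gamma\succ0$. There are deterministic maps $\mathcal C_k$ into the positive definite matrices, with $\sup_\theta\|\mathcal C_k(\theta)-C\|\to0$, such that (1) with $C_k=\mathcal C_k(\theta_k)$ and $b_k=0$ satisfies $\mathbb P(\theta_k\to\theta^\circ)>0$ from every starting point.

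For analytic $F$, the relevant quantity is the flatness of the descent paths that end at the saddle.

**Definition 2 (Valley order).** A *valley* at $\theta^\circ$ is an arc $\sigma$, analytic at $0$, such that as $t\downarrow0$
$$\sigma(t)=\theta^\circ+t^ju+o(t^j),\qquad\nabla F(\sigma(t))=t^lv+o(t^l),\qquad\langle u,v\rangle>0,$$
for some integers $j,l\geq1$. Its order is $1+l/j$, so that $F(\sigma)-F(\theta^\circ)\asymp\|\sigma-\theta^\circ\|^{1+l/j}$. The *valley order* $p(\theta^\circ)$ is the supremum of these orders, and equals $2$ if there is no valley.

One always has $2\le p(\theta^\circ)<\infty$ (Lemma 5). Set
$$\beta^\star(p)=\frac{2(p-1)}{3p-4}.$$
This function decreases from $\beta^\star(2)=1$ to $2/3$ as $p\to\infty$.

**Example 1.** For an integer $p\ge2$, the origin is a strict saddle of $x^p/p-y^2/2$ with valley order $p$. For instance, $\beta^\star(3)=4/5$ and $\beta^\star(4)=3/4$.

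**Example 2.** The function $-x^4-y^2$ has no valley at the origin, so its valley order is $2$. Thus the valley order is not determined by the Łojasiewicz exponent.

### 3.2 Main results

**Theorem 1 (Threshold of an analytic saddle).** *Let $F$ be analytic and let $\theta^\circ$ be a strict saddle of valley order $p$.*

1. *If $\beta\le\beta^\star(p)$ and $\beta<1$, then $\theta^\circ$ is always avoided.*
2. *If $\beta^\star(p)<\beta\le1$, then $\theta^\circ$ is attainable with some limit $C$.*

**Theorem 2 (Universal thresholds).** *Consider the statement: in every dimension, every strict saddle of every objective in the class is always avoided. It holds*

1. *for the class $C^r$, with any integer $r\geq2$, if and only if $\beta\le1/2$;*
2. *for the class $C^\infty$, if and only if $\beta<2/3$;*
3. *for analytic functions, and for polynomials, if and only if $\beta\le2/3$.*

*Whenever it fails, some objective in the class has a strict saddle that is attainable with limit $I_d$.*

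For example, take $F=x^4/4-y^2/2+y^4/4$ and $\beta>3/4$. Standard SGD converges to the origin with probability zero. A conditioned SGD with $C_k\to I_2$ does so with positive probability.

All the avoidance statements rest on one estimate, valid for every $\beta\in(0,1]$.

**Proposition 1 (Gradient lower bound).** *Under Assumptions 1–4, almost surely on $\mathcal B\cap\{\nabla F(\theta_k)\to0\}$,*
$$\|\nabla F(\theta_k)\|^2/\gamma_k\to\infty$$
*along every subsequence on which $\theta_k$ converges to a strict saddle.*

**Sketch of the proof.** Changing $C_k$ changes the drift by an amount proportional to $\|\nabla F(\theta_k)\|$. The noise produces displacements of order $\sqrt{\gamma_k}$. If the gradient is much larger than $\sqrt{\gamma_k\log k}$, a vanishing change in $C_k$ cancels the instability. This gives attainability.

If the gradient is $O(\sqrt{\gamma_k})$, the noise has a fixed chance of entering a cone of directions along which the iterates escape, whatever the later conditioning. This gives Proposition 1. A trajectory that stays near saddles must therefore keep a large gradient, and so keep decreasing $F$. The thresholds mark the point at which the available decrease of $F$ runs out.

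**Comparison with previous works.** To our knowledge, no earlier avoidance theorem covers arbitrary adapted conditioning. Theorem 1 also shows that the classical result of Section 2.2 cannot be extended to it.

Several ingredients are borrowed.

- The cone is defined by an instability function in the sense of Chetaev.
- Valley orders correspond to the characteristic exponents of Kurdyka, Mostowski and Parusiński (2000). Step 3 of Appendix A.3 adapts their idea of monitoring $F/\|\theta\|^p$.
- The length estimate is that of Łojasiewicz, as used by Absil, Mahony and Andrews (2005). Our non-analytic examples are multi-frequency versions of the spiralling gradient flows discussed there.
- The $C^\infty$ case uses the quantitative Sard theorem of Yomdin (1983).

With $\vartheta=1-1/p$, the number $\beta^\star=2\vartheta/(4\vartheta-1)$ also appears as a tuned step exponent under a global Łojasiewicz inequality (Fatkhullin et al., 2022), in a setting without saddles.

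### 3.3 Global asymptotic optimality

Efficient algorithms use $\beta=1$. At a minimizer, the central limit theorem of Leluc and Portier then requires the eigenvalues of $CH$ to exceed $1/(2\alpha)$. The same number governs saddles.

**Theorem 3 (Nondegenerate saddles).** *Let $\theta^\circ$ be a strict saddle with invertible Hessian $H$.*

1. *If $\beta<1$, it is always avoided.*
2. *If $\beta=1$, it is attainable with limit $C$ whenever $CH$ has an eigenvalue in $(0,1/(2\alpha)]$.*
3. *If $\beta=1$ and Assumptions 2–4 hold, the following event is null: $\mathcal B$ occurs, $\theta_k\to\theta^\circ$, and $C_k$ converges to a matrix $C$ such that $CH$ has no eigenvalue in $(0,1/(2\alpha)]$.*

Write $|H|=(H^2)^{1/2}$. Conditioning by $|H|^{-1}$ is the saddle-free Newton rule of Dauphin et al. (2014). For this rule, convergence to a minimizer need no longer be assumed.

**Corollary 1 (Global efficiency).** *Suppose that all critical points of $F$ are nondegenerate, $\gamma_k=1/k$, $b_k=0$, $\mathbb P(\mathcal B)=1$, and Assumptions 2 and 3 hold. Then $\theta_k$ converges almost surely to a critical point $\theta_\infty$. Put $H_\infty=\nabla^2F(\theta_\infty)$.*

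*If $C_k\to|H_\infty|^{-1}$ and $\Gamma_k\to\Gamma_\infty$ almost surely, at any rate, then $\theta_\infty$ is almost surely a local minimizer and*
$$\sqrt k\;\Gamma_\infty^{-1/2}H_\infty(\theta_k-\theta_\infty)\leadsto\mathcal N(0,I_d).$$

To construct $C_k$, average locally bounded unbiased Hessian estimates along the trajectory and take the matrix absolute value. Clip its eigenvalues to a fixed compact subinterval of $(0,\infty)$ containing the spectrum of $|H_\infty|$, and invert. The martingale law of large numbers gives the required convergence.

### 3.4 Convergence of the iterates

The avoidance statements hold for all saddles simultaneously, and they do not require the iterates to converge.

**Theorem 4 (Cluster points).** *Under Assumptions 1–4, the following hold almost surely on $\mathcal B$.*

1. *If $\beta\le1/2$, some cluster point of $(\theta_k)$ is not a strict saddle.*
2. *If $F$ is $C^\infty$ and $\beta<2/3$, then $\nabla F(\theta_k)\to0$ and some cluster point has a positive semidefinite Hessian.*
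3. *If $F$ is analytic and $\beta<1$, then $\nabla F(\theta_k)\to0$ and no strict saddle with $\beta\le\beta^\star(p(\theta^\circ))$ is a cluster point. In particular, for $\beta\le2/3$,*
$$\liminf_k\lambda_{\min}(\nabla^2F(\theta_k))\ge0.$$

## 4 Saddle avoidance for adaptive gradient methods

Any rule that computes $C_k$ from the past and keeps its eigenvalues in a fixed compact subinterval of $(0,\infty)$ is covered directly. This includes safeguarded quasi-Newton and sketched Hessian methods. Some algorithms also use momentum and put the current gradient $g_{k+1}=g(\theta_k,\xi_{k+1})$ into the matrix:
$$\hat g_{k+1}=m\hat g_k+(1-m)g_{k+1},\qquad\theta_{k+1}=\theta_k-\gamma_{k+1}C_{k+1}\hat g_{k+1},\qquad m\in[0,1).\tag{2}$$

**Proposition 2.** *Suppose that Assumptions 1–3 hold and that, on $\mathcal B$, $\|C_{k+1}-C_k\|=O(k^{-s})$ for some $s>\beta/2$. Then the avoidance statements of Theorems 1–4 hold for (2).*

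*Proof.* Let $\kappa=m/(1-m)$, $A_k=\gamma_{k+1}C_k$ and $x_k=\theta_k-\kappa A_k\hat g_k$. Since $g_{k+1}=\hat g_{k+1}+\kappa(\hat g_{k+1}-\hat g_k)$, the sequence $(x_k)$ satisfies (1) with the same noise and with
$$b_{k+1}=C_k\big(\nabla F(\theta_k)-\nabla F(x_k)\big)+\Big(C_{k+1}-C_k+\kappa\frac{A_{k+1}-A_k}{\gamma_{k+1}}\Big)\hat g_{k+1}.$$
On $\mathcal B$ we have $\hat g_k=O(k^\varepsilon)$ for all $\varepsilon>0$, by (3) below. Hence $x_k-\theta_k\to0$ and $b_k=O(k^{\varepsilon-\min(\beta,s)})=O(\sqrt{\gamma_k})$. ∎

**AdaGrad.** Let $S_k=\delta I_d+\sum_{j\le k}g_jg_j^\top$, or its diagonal part. AdaGrad is (2) with $\beta=1/2$ and $C_k=(S_k/k)^{-1/2}$. Assumption 2 and the martingale law of large numbers give Assumption 3, and $\|C_{k+1}-C_k\|=O(k^{\varepsilon-1})$. So under Assumption 2, for every $C^2$ objective and every $\alpha$, AdaGrad with or without momentum almost surely does not converge to a strict saddle. Its implicit exponent $1/2$ is exactly the threshold in Theorem 2(1).

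**Adam.** Suppose that $g$ is bounded for $\theta$ in bounded sets. Take $v_{k}=(1-k^{-s})v_{k-1}+k^{-s}g_{k}^2$ coordinatewise and $C_k=\operatorname{diag}(v_k+\delta)^{-1/2}$ with $\delta>0$. Proposition 2 applies whenever $s>\beta/2$.

## 5 Conclusion and discussion

At a nondegenerate minimizer, the limit of the conditioning matrices determines the asymptotics. At a saddle it does not, and a guarantee valid for all conditioning rules requires learning rates that decay slowly enough. We have identified the exact requirement.

The matrices used to prove attainability are designed with knowledge of $F$. They show that spectral bounds and convergence of $(C_k)$ cannot yield more than our theorems. They do not show that a standard optimizer is captured. Two further questions remain open: noise of deficient rank, and the exact threshold for $C^r$ objectives in a fixed dimension.

# Appendix

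## A Proofs of main results

Write $F_k=F(\theta_k)$ and $G_k=\nabla F(\theta_k)$. The results (B1)–(B4) are stated in Appendix B. By Assumption 2 and the conditional Borel–Cantelli lemma, almost surely on $\mathcal B$,
$$\|w_k\|=O(k^\varepsilon)\ \text{ for all }\varepsilon>0,\qquad\text{and hence}\qquad\theta_{k+1}-\theta_k\to0.\tag{3}$$

**Localization.** For an integer $\nu\ge d^2$, let $\Omega_\nu$ be the event that for all $k\ge\nu$ we have $\|\theta_k\|\le\nu$, $\|b_k\|\le\nu\sqrt{\gamma_k}$ and
$$\nu^{-1}I\preceq C_k\preceq\nu I,\qquad\Gamma_k\succeq\nu^{-1}I,\qquad\mathbb E_k\|w_{k+1}\|^4\le\nu.\tag{4}$$
These events cover $\mathcal B$ up to a null set, so in A.1–A.3 we fix $\nu$.

Whenever the $\mathcal F_k$-measurable condition (4) fails at some $k\geq\nu$, replace $C_k$ by $I$ and $w_{k+1}$ by an independent vector of random signs, on an enlarged probability space. The iterates are left unchanged. Now (4) holds everywhere for $k\geq\nu$, and (1) still holds on $\Omega_\nu$. Implied constants never depend on the time indices.

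### A.1 Proof of the gradient lower bound (Proposition 1)

Fix a strict saddle $\theta^\circ$ with Hessian $H$.

**Step 1. A cone that is unstable for every conditioning.** Let $\lambda$ be the smallest modulus of a negative eigenvalue of $H$. Choose $\eta\in(0,\lambda/4]$ so small that $s=\sqrt{\eta/\lambda}$ satisfies $(\nu+2)s+2s^2\le1/(2\nu)$. Put
$$V(x)=-x^\top(H+\eta I)x.$$
If $V(x)\ge0$, then $\eta\|x\|^2\le-x^\top Hx\le\|Hx\|^2/\lambda$. Equivalently,
$$\|Hx\|\ge\sqrt{\lambda\eta}\,\|x\|,\qquad\eta\|x\|\le s\|Hx\|.\tag{5}$$
If also $\|u\|\le2\eta\|x\|$, then with $\kappa=\lambda\eta/(4\nu)$,
$$-\langle\nabla V(x),C_kHx+u\rangle=2\langle Hx+\eta x,C_kHx+u\rangle\ge\nu^{-1}\|Hx\|^2\ge4\kappa\|x\|^2.\tag{6}$$

Choose $\rho>0$ such that $\nu\|\nabla^2F-H\|\le\eta$ on the ball $B(\theta^\circ,\rho)$. Fix $K\ge1$. For a starting time $n$, consider any adapted process with $x_n=0$ and
$$x_{k+1}=x_k-\gamma_{k+1}(C_kHx_k+u_{k+1})+\gamma_{k+1}C_kw_{k+1},\qquad\|u_{k+1}\|\le\eta\|x_k\|+K\sqrt{\gamma_n}.\tag{7}$$
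Steps 2 and 3 give a constant $\pi>0$ with the following property. For all large $n$, with conditional probability at least $\pi$ given $\mathcal F_n$,
$$\|x_k\|\to\infty,\quad\text{and}\quad V(x_k)\ge0\ \text{ whenever }\|x_k\|\ge\rho/4.\tag{8}$$

**Step 2. Escape from inside the cone.** Let $M$ be a large constant. If $V(x_k)\ge M\gamma_n$, then $\|x_k\|^2\gtrsim M\gamma_n$, so $\|u_{k+1}\|\le2\eta\|x_k\|$. Since $V$ is quadratic, (6) gives
$$V(x_{k+1})\ge V(x_k)+4\kappa\gamma_{k+1}\|x_k\|^2+\gamma_{k+1}\langle\nabla V(x_k),C_kw_{k+1}\rangle-c_1\gamma_{k+1}^2(\|x_k\|^2+\|w_{k+1}\|^2).$$
Define the martingale increment
$$\zeta_{k+1}=\gamma_{k+1}\langle\nabla V(x_k),C_kw_{k+1}\rangle-c_1\gamma_{k+1}^2\big(\|w_{k+1}\|^2-\mathbb E_k\|w_{k+1}\|^2\big).$$
For $M$ and $n$ large we obtain
$$V(x_{k+1})\ge V(x_k)+2\kappa\gamma_{k+1}\|x_k\|^2+\zeta_{k+1},\qquad\mathbb E_k\zeta_{k+1}^2\le c_2\gamma_n\gamma_{k+1}\|x_k\|^2,$$
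where $c_1,c_2$ do not depend on $M$. Take also $M\ge c_2/\kappa$.

Suppose $V(x_{n'})\ge2M\gamma_n$ at a deterministic time $n'\ge n$. Apply (B1) to $-\zeta$, started at $n'$ and stopped when $V$ falls below $M\gamma_n$, with $a=M\gamma_n$ and $b=\kappa/(c_2\gamma_n)$. With conditional probability at least $1/2$,
$$V(x_m)\ge M\gamma_n+\kappa\sum_{k=n'}^{m-1}\gamma_{k+1}\|x_k\|^2$$
up to and including the stopping time. On this event the stopping time is infinite. Since $\sum_k\gamma_k=\infty$, it follows that $V(x_m)\to\infty$.

**Step 3. Entering the cone.** Let $e$ be a unit eigenvector of $H$ with negative eigenvalue. Since $V(e)\ge3\lambda/4$, there is $s_0\in(0,1)$ such that $V\ge\lambda/2$ on the closed ball of center $e$ and radius $s_0$. Put $L=\nu\|H\|+\eta$ and $h=s_0/(16L)$.

Let $n'$ be the first index with $t:=\gamma_{n+1}+\dots+\gamma_{n'}\ge h$. For large $n$ we have $t\le2h$ and $n'-n\lesssim1/\gamma_n$. For constants $D$ and $\Lambda\ge2(K+D/h)/s_0$, define
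$$\mathcal A=\Big\{\max_{n<m\le n'}\Big\|\sum_{k=n}^{m-1}\gamma_{k+1}\big(C_kw_{k+1}-\Lambda\sqrt{\gamma_n}\,e\big)\Big\|\le D\sqrt{\gamma_n}\Big\}.$$
On $\mathcal A$, the quantity $X=\max_{n\le k\le n'}\|x_k\|$ satisfies $X\le tLX+2t\Lambda\sqrt{\gamma_n}$. As $tL\le s_0/8$, we get $X\le4t\Lambda\sqrt{\gamma_n}$, which is below $\rho/4$ for large $n$. Moreover,
$$\|x_{n'}-t\Lambda\sqrt{\gamma_n}\,e\|\le tLX+(tK+D)\sqrt{\gamma_n}\le s_0\,t\Lambda\sqrt{\gamma_n}.$$
Hence $V(x_{n'})\ge\lambda h^2\Lambda^2\gamma_n/2\ge2M\gamma_n$ if $\Lambda$ is large.

We bound the probability of $\mathcal A$ by a change of measure, conditionally on $\mathcal F_n$. By (4), there is a constant $T$ such that
$$\bar\Gamma_k:=\mathbb E_k\big[w_{k+1}w_{k+1}^\top\mathbf 1_{\|w_{k+1}\|\le T}\big]\succeq I/(2\nu).$$
Let $\bar w_{k+1}$ be $w_{k+1}\mathbf 1_{\|w_{k+1}\|\le T}$ minus its conditional mean. Set
$$a_k=\Lambda\sqrt{\gamma_n}\,\bar\Gamma_k^{-1}C_k^{-1}e,\qquad Z=\prod_{k=n}^{n'-1}\big(1+\langle a_k,\bar w_{k+1}\rangle\big).$$
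For large $n$, every factor lies in $[1/2,2]$ and has conditional mean one. So $Z$ is the density of a probability $\mathbb Q$.

Under $\mathbb Q$, the vector $C_kw_{k+1}$ has conditional mean $C_k\bar\Gamma_ka_k=\Lambda\sqrt{\gamma_n}\,e$. Its conditional second moment is bounded independently of $\Lambda$. Kolmogorov's maximal inequality therefore gives $\mathbb Q(\mathcal A)\ge1/2$ for some $D$ independent of $\Lambda$. Fix this $D$, and then fix $\Lambda$. Finally,
$$\mathbb E_nZ^2\le(1+c_3\Lambda^2\gamma_n)^{n'-n}\le c_4.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A\mid\mathcal F_n)\ge1/(4c_4)$. Together with Step 2, this proves (8) with $\pi=1/(8c_4)$.

**Step 4. Conclusion.** Define
$$Q_n=\{\|\theta_n-\theta^\circ\|<\rho/2,\ \ \nu\|G_n\|\le(K-\nu)\sqrt{\gamma_n}\},$$
$$E_N=\Omega_\nu\cap\{\|G_k\|<\sqrt{\lambda\eta}\,\rho/16\ \text{ and }\ \|\theta_{k+1}-\theta_k\|\le\rho/4\ \text{ for all }k\ge N\}.$$
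In (7), take $u_{k+1}=C_k(G_k-Hx_k)+b_{k+1}$ if this vector satisfies the required bound, and $u_{k+1}=0$ otherwise.

Let $n\geq N$ be large and work on $Q_n\cap E_N$. Let $m$ be the first time at which $\|x_m\|\ge\rho/4$. By induction and the choice of $\rho$, the bound on $u$ is satisfied and $x_k=\theta_k-\theta_n$ up to and including time $m$.

If (8) occurs, then $m$ is finite, $V(x_m)\ge0$ and $\theta_m\in B(\theta^\circ,\rho)$. By (5) and $s\le1/2$,
$$\|G_m-G_n\|\ge\|Hx_m\|-\eta\|x_m\|\ge\sqrt{\lambda\eta}\,\rho/8.$$
This contradicts the definition of $E_N$. Hence $\mathbb P(E_N\mid\mathcal F_n)\le1-\pi$ on $Q_n$.

By Lévy's zero–one law, $\mathbb P(E_N\mid\mathcal F_n)\to1$ almost surely on $E_N$. So on $E_N$ only finitely many $Q_n$ occur. By (3), the events $E_N$ cover $\mathcal B\cap\Omega_\nu\cap\{G_k\to0\}$. Let $N$ and $K$ range over the integers, and cover the set of strict saddles by countably many balls $B(\theta^\circ,\rho/2)$. The proposition follows. ∎

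### A.2 Pathwise estimates

The statements of this section hold almost surely on $\mathcal B\cap\Omega_\nu$. For a constant $K_0\geq1$ fixed below, call $[n,m)$ a *descent interval* if $\|G_k\|^2\ge K_0\gamma_{k+1}$ for all $n\le k<m$. Put
$$R_{n,m}=\sum_{k=n}^{m-1}\gamma_{k+1}\|G_k\|^2,\qquad\ell_{n,m}=\sum_{k=n}^{m-1}\gamma_{k+1}\|G_k\|.$$

**Lemma 1.** *Let $\varepsilon\in(0,\beta/2)$. For all large $n$ and every descent interval $[n,m)$,*
$$\frac{R_{n,m}}{4\nu}-n^{\varepsilon-\beta}\le F_n-F_m\le2\nu R_{n,m}+n^{\varepsilon-\beta},\tag{9}$$
$$\|\theta_m-\theta_n\|\le3\nu\,\ell_{n,m}+n^{\varepsilon-\beta/2}.\tag{10}$$

*Proof.* With $X_{k+1}=\gamma_{k+1}\langle C_kG_k,w_{k+1}\rangle$, Taylor's formula gives
$$F_k-F_{k+1}=\gamma_{k+1}\langle G_k,C_kG_k+b_{k+1}\rangle-X_{k+1}+O\big(\gamma_{k+1}^2(1+\|w_{k+1}\|^2)\big),\tag{11}$$
with a deterministic constant. Let $X'_{k+1}=\gamma_{k+1}^2(\|w_{k+1}\|^2-\mathbb E_k\|w_{k+1}\|^2)$.

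On a descent interval, the terms $\gamma_{k+1}\langle G_k,b_{k+1}\rangle$ and $\gamma_{k+1}^2(1+\mathbb E_k\|w_{k+1}\|^2)$ are $O(K_0^{-1/2}\gamma_{k+1}\|G_k\|^2)$. Fix $K_0$ so that they contribute at most $\gamma_{k+1}\|G_k\|^2/(2\nu)$ to (11).

For $Z=X$ or $Z=X'$, (3) gives, on a descent interval with $n$ large,
$$Z_{k+1}^2+\mathbb E_kZ_{k+1}^2\le k^{\varepsilon/4}\gamma_{k+1}^2\|G_k\|^2\le\alpha n^{\varepsilon/4-\beta}\gamma_{k+1}\|G_k\|^2.$$
By (B2) with $\lambda_n=n^{\beta-\varepsilon/2}$, the sum of the $Z_{k+1}$ over $[n,m)$ has modulus at most $\alpha n^{-\varepsilon/4}R_{n,m}+2n^{\varepsilon/2-\beta}\log n$. Summing (11) proves (9).

Now let $Z_{k+1}$ be a coordinate of $\gamma_{k+1}C_kw_{k+1}$. Then
$$Z_{k+1}^2+\mathbb E_kZ_{k+1}^2\le k^{\varepsilon/4}\gamma_{k+1}^2\le\sqrt\alpha\,n^{\varepsilon/4-\beta/2}\gamma_{k+1}\|G_k\|.$$
Apply (B2) with $\lambda_n=n^{(\beta-\varepsilon)/2}$ and use $\|C_kG_k+b_{k+1}\|\le2\nu\|G_k\|$. This proves (10). ∎

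**Lemma 2.** *If $F$ is $C^\infty$, or if all its critical points are nondegenerate, then $G_k\to0$.*

*Proof.* The values of $F$ at its critical points in $\{\|\theta\|\le\nu\}$ form a compact null set, by Sard's theorem or by finiteness. Suppose $\liminf F_k<\limsup F_k$. Between these numbers there is a nontrivial closed interval containing no such value, and $\|G_k\|$ is bounded below while $F_k$ lies in it. As $F_{k+1}-F_k\to0$, there are arbitrarily late descent intervals over which $F_k$ increases by a fixed amount. This contradicts (9). So $F_k$ converges.

Suppose $\|G_n\|\ge2\delta>0$ for infinitely many $n$. For such a large $n$, let $m$ be the first later time with $\|G_m\|<\delta$. By (9), $m$ is finite and $R_{n,m}\to0$. Thus $\ell_{n,m}\le R_{n,m}/\delta\to0$, and (10) gives $\theta_m-\theta_n\to0$. This contradicts the uniform continuity of $\nabla F$ on the ball. ∎

**Lemma 3.** *If $F$ is $C^\infty$, the following holds for every $a<1$. If $F$ is analytic, it holds for some $a>1$. For all large $n$, every descent interval $[n,m)$ and every $\delta\in(0,1]$,*
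$$\sum_{k\in[n,m):\ \delta/2<\|G_k\|\le\delta}\gamma_{k+1}\lesssim\delta^{a-2}.$$

*Proof.* We first cover the set $F(\{\|\theta\|\le\nu,\ \|\nabla F\|\le\delta\})$ by intervals $J$ with $|J|\ge\delta^2$ and $\sum|J|\lesssim\delta^{a_0}$. For $C^\infty$ functions, (B4) permits any $a_0<1$. For analytic functions, (B3) and a finite cover of the critical set permit some $a_0\in(1,2]$.

Fix $J$. Among the indices in the sum that satisfy $F_k\in J$, let $i$ be the first and $j$ the last. Since $\gamma_{i+1}\le\delta^2$, we have $i^{\varepsilon-\beta}\lesssim\delta^{2-2\varepsilon/\beta}$. By (9) on $[i,j)$,
$$R_{i,j+1}\lesssim|J|+\delta^{2-2\varepsilon/\beta}+\delta^2\lesssim|J|\,\delta^{-2\varepsilon/\beta}.$$
Sum over $J$, divide by $\delta^2/4$, and take $\varepsilon$ small. ∎

### A.3 Proof of the avoidance statements

We prove Theorem 4 and parts 1 and 3 of Theorem 3. Theorem 1(1) and the positive parts of Theorem 2 follow from Theorem 4.

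**Step 1. Theorem 4(1) and (2).** Suppose every cluster point is a strict saddle. Then $G_k\to0$, and Proposition 1 with compactness gives
$$\|G_k\|^2/\gamma_k\to\infty.\tag{12}$$
So every late interval is a descent interval. As $F_k$ is bounded, (9) gives $R_{n,\infty}<\infty$. Hence $\sum_k\gamma_k^2<\infty$, that is, $\beta>1/2$. This proves part 1.

If $F$ is $C^\infty$, apply Lemma 3 on $[n,2n)$ and sum over dyadic $\delta\in[\sqrt{\gamma_{2n}},1]$. This gives $n^{1-\beta}\lesssim n^{\beta(1-a/2)}$ for every $a<1$, so $\beta\ge2/3$. With Lemma 2, part 2 follows.

**Step 2. For analytic $F$, a strict saddle that is a cluster point is the limit.** By Lemma 2, $G_k\to0$. Suppose a strict saddle $\theta^\circ$ is a cluster point but not the limit. Choose $\rho$ so small that the iterates leave $B(\theta^\circ,2\rho)$ infinitely often and $\lambda_{\min}(\nabla^2F)<0$ on the closure of this ball.

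There are arbitrarily late intervals $[n,m)$ spent in the ball with $\|\theta_m-\theta_n\|\ge\rho$. By Proposition 1 and compactness, they are eventually descent intervals. Summing Lemma 3 over dyadic $\delta$, with $a>1$, gives
$$\ell_{n,m}\lesssim\big(\sup_{k\ge n}\|G_k\|\big)^{a-1}\to0.$$
This contradicts (10).

**Step 3. A Łojasiewicz inequality along the trajectory.** Suppose $\beta<1$ and $\theta_k\to\theta^\circ$, a strict saddle. Normalize $\theta^\circ=0$ and $F(0)=0$. By Step 1, (12) holds and $\beta>1/2$. Put $R_n=R_{n,\infty}$ and $\ell_n=\ell_{n,\infty}$. By (12),
$$R_n/n^{1-2\beta}\to\infty,\qquad\ell_n\gtrsim n^{1-3\beta/2}.\tag{13}$$
For $\varepsilon<1-\beta$, the error terms in (9) and (10) are negligible against these bounds. Letting $m\to\infty$ gives, for large $n$,
$$F_n\asymp R_n>0,\qquad\|\theta_n\|\lesssim\ell_n.\tag{14}$$

Now let $F$ be analytic and $p=p(0)$. We claim that
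$$\|G_n\|\gtrsim R_n^{1-1/p}.\tag{15}$$
By (B3) and (14), $\gamma_{k+1}\|G_k\|=(R_k-R_{k+1})/\|G_k\|\lesssim(R_k-R_{k+1})R_k^{-\vartheta}$. Summing and using concavity gives $\ell_n\lesssim R_n^{1-\vartheta}$.

Fix $A>\max\{p,1/(1-\vartheta)\}$, and let $\mathcal N$ be the set of $n$ with $\|G_n\|\ell_n\le AR_n$. For $n\notin\mathcal N$, Bernoulli's inequality gives
$$\frac{R_{n+1}}{R_n}=1-\frac{\gamma_{n+1}\|G_n\|^2}{R_n}\le1-A\frac{\gamma_{n+1}\|G_n\|}{\ell_n}\le\Big(\frac{\ell_{n+1}}{\ell_n}\Big)^A\le\Big(\frac{\ell_{n+1}}{\ell_n}\Big)^p.\tag{16}$$
If $\mathcal N$ were finite, we would get $R_n\lesssim\ell_n^A\lesssim R_n^{A(1-\vartheta)}$. This is impossible because $R_n\downarrow0$. So $\mathcal N$ is infinite.

For large $n\in\mathcal N$, (14) gives $\|\theta_n\|\|G_n\|\lesssim F_n$, and Lemma 5 gives $F_n\gtrsim\|\theta_n\|^p$. By (B3),
$$\|G_n\|\gtrsim F_n/\|\theta_n\|\gtrsim R_n^{1-1/p},\qquad\text{so}\qquad\ell_n\le AR_n/\|G_n\|\lesssim R_n^{1/p}.$$
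For $n\notin\mathcal N$, (16) shows that $\ell_n^p/R_n$ is at most its value at the next element of $\mathcal N$. Hence $\ell_n\lesssim R_n^{1/p}$ for all large $n$. Using (B3) and (14) once more gives $\|G_n\|\gtrsim F_n/\|\theta_n\|\gtrsim R_n/\ell_n$, which proves (15).

If instead $F$ is only $C^2$ and the Hessian is invertible, then $F_n\lesssim\|G_n\|^2$. In that case (15) holds with $p=2$, directly from (14).

**Step 4. Theorem 4(3) and Theorem 3(1).** By (15), $R_n-R_{n+1}\gtrsim\gamma_{n+1}R_n^{2-2/p}$. If $p=2$, then $R_n$ decays faster than any power of $n$, which contradicts (13).

If $p>2$, convexity gives $R_{n+1}^{-s}-R_n^{-s}\gtrsim\gamma_{n+1}$ with $s=1-2/p$. Hence $R_n\lesssim n^{-(1-\beta)p/(p-2)}$. By (13),
$$2\beta-1>\frac{(1-\beta)p}{p-2},$$
which is the inequality $\beta>\beta^\star(p)$. With Step 2, this proves both statements. The exceptional null set does not depend on the saddle.

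**Step 5. Theorem 3(3).** Let $\mathcal E$ be the event in the statement, intersected with $\Omega_\nu$. Normalize $F(\theta^\circ)=0$. On $\mathcal E$, (12) gives $k\|G_k\|^2\to\infty$.

The positive eigenvalues of $C^{1/2}HC^{1/2}$ exceed $1/(2\alpha)$. Diagonalizing this matrix gives $\frac12x^\top Hx\le(1-2\delta)\alpha\,x^\top HCHx$ for some $\delta\in(0,1/2)$ and all $x$. Since $H$ is invertible, eventually $F_k\le(1-\delta)\alpha\langle G_k,C_kG_k\rangle$. By (11), for some $c>0$ and all large $k$,
$$(k+1)F_{k+1}-kF_k\le-c\|G_k\|^2+\alpha\langle C_kG_k,w_{k+1}\rangle+O\big((1+\|w_{k+1}\|^2)/k\big).$$
Let $U_n=\sum_{k<n}\|G_k\|^2$, so that $U_n/\log n\to\infty$. The second terms sum to $o(U_n)$ by the martingale strong law. The third terms sum to $O(\log n)$, because $\sum_k(\|w_{k+1}\|^2-\mathbb E_k\|w_{k+1}\|^2)/k$ converges. Therefore $nF_n\to-\infty$ on $\mathcal E$.

On the other hand, summing (11) from $n$ to infinity shows that on $\mathcal E$, eventually $F_n\ge-W_n$, where
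$$W_n=\sup_{m\geq n}\sum_{k=n}^{m-1}\Big(X_{k+1}-\frac{\gamma_{k+1}\|G_k\|^2}{2\nu}\Big)+c'\sum_{k\ge n}\gamma_{k+1}^2(1+\|w_{k+1}\|^2)$$
and $c'$ is deterministic. For $k\geq n$ we have $\mathbb E_kX_{k+1}^2\lesssim n^{-1}\gamma_{k+1}\|G_k\|^2$. So (B1) and Markov's inequality give $\mathbb P(nW_n>K)\lesssim1/K$, uniformly in $n$. Since $nW_n\to\infty$ on $\mathcal E$, we conclude that $\mathbb P(\mathcal E)=0$. ∎

### A.4 Proof of the attainability statements

Put $\tau_k=\gamma_1+\dots+\gamma_k$.

**Lemma 4.** *Let $C\succ0$ and let $z(\tau)\to\theta^\circ$ be a $C^1$ curve such that*
$$\dot z=-C\nabla F(z)+o(\|\nabla F(z)\|)\ \text{ as }\tau\to\infty,\qquad\frac{\|\nabla F(z(\tau_k))\|^2}{\gamma_k\log k}\to\infty.$$
*Then $\theta^\circ$ is attainable with limit $C$.*

*Proof.* Let $z_k=z(\tau_k)$. The derivative of $\nabla F(z(\tau))$ is $O(\|\nabla F(z(\tau))\|)$. By Gronwall's inequality,
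$$(z_k-z_{k+1})/\gamma_{k+1}=C\nabla F(z_k)+o(\|\nabla F(z_k)\|).$$
Let $\rho_k=D\sqrt{\gamma_k\log k}$, for a large constant $D$. For $k\ge k_0$ and $\|\theta-z_k\|\le\rho_k$, put
$$g=\nabla F(\theta),\qquad e=\frac{z_k-z_{k+1}}{\gamma_{k+1}}+\frac{\theta-z_k}{\alpha}-Cg.$$
Since $\rho_k=o(\|\nabla F(z_k)\|)$, we have $g\neq0$ for $k_0$ large and $\|e\|=o(\|g\|)$ uniformly in such $\theta$. Use Powell's symmetric secant formula
$$\mathcal C_k(\theta)=C+\frac{eg^\top+ge^\top}{\|g\|^2}-\frac{\langle e,g\rangle\,gg^\top}{\|g\|^4},$$
and set $\mathcal C_k(\theta)=C$ in all other cases. In the first case $\mathcal C_k(\theta)g=Cg+e$ and $\|\mathcal C_k(\theta)-C\|\le3\|e\|/\|g\|$. So the convergence is uniform, and $C/2\preceq\mathcal C_k\preceq2C$ if $k_0$ is large.

Define $Y_{k_0}=\theta_{k_0}-z_{k_0}$ and
$$Y_{k+1}=(1-\gamma_{k+1}/\alpha)Y_k+\gamma_{k+1}C_kw_{k+1}.$$
If $\|Y_k\|\le\rho_k$ for all $k\ge k_0$, induction gives $\theta_k=z_k+Y_k$, and therefore $\theta_k\to\theta^\circ$.

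The noise has full support, so $\|Y_{k_0}\|\le\gamma_{k_0}$ with positive probability. Work conditionally on this event. We have $1-\gamma_{k+1}/\alpha\le\gamma_{k+1}/\gamma_k$. Hence the initial condition contributes at most $\gamma_k$ to $\|Y_k\|$. By induction, the squared deterministic weights of the terms $C_{j}w_{j+1}$ in $Y_k$ sum to at most $\alpha\gamma_k$.

Each coordinate of the noise part of $Y_k$ is thus sub-Gaussian, with variance parameter $4\alpha\|C\|^2\|\Gamma\|\gamma_k$. For $D$ large, $\|Y_k\|>\rho_k$ has conditional probability at most $2dk^{-2}$. The sum over $k\ge k_0$ is less than one when $k_0$ is large. ∎

**Theorem 1(2).** By continuity of $\beta^\star$, there is a valley of some order $q>2$ with $\beta>\beta^\star(q)$. In the notation of Definition 2, set
$$C=\frac{uu^\top}{\langle u,v\rangle}+I-\frac{vv^\top}{\|v\|^2}.$$
This matrix is positive definite and $Cv=u$. Let $r(\tau)=((q-2)\tau)^{-1/(q-2)}$, which solves $\dot r=-r^{q-1}$, and let $z=\sigma(r^{1/j})$. Then
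$$\dot z=-r^{q-1}(u+o(1)),\qquad\nabla F(z)=r^{q-1}(v+o(1)).$$
So $\|\nabla F(z(\tau_k))\|^2\asymp\tau_k^{-2(q-1)/(q-2)}$. The condition $\beta>\beta^\star(q)$ is equivalent to $2(1-\beta)(q-1)/(q-2)<\beta$. Lemma 4 applies. ∎

**Theorem 2(3).** Use Example 1 with $p$ large. The valley $\sigma(t)=(t,0)$ has $u=v$, so $C=I$. ∎

**Theorem 3(2).** Let $CHu=\lambda u$ with $u\neq0$ and $0<\lambda\le1/(2\alpha)$. The curve $z(\tau)=\theta^\circ+\tau e^{-\lambda\tau}u$ satisfies the first condition of Lemma 4. As $\tau_k=\alpha\log k+O(1)$, we have $\|\nabla F(z(\tau_k))\|^2\asymp k^{-2\alpha\lambda}\log^2k$, which gives the second. ∎

**Theorem 2(1) and (2).** We build a gradient trajectory of infinite length that converges to a saddle.

*The curve.* Let $m\ge3$ be an integer and $\varepsilon=1/m$. Choose $\omega\in[0,1]^m$ and $c>0$ such that
$$\max_l\operatorname{dist}(j\omega_l,\mathbb Z)\ge cj^{-2\varepsilon}\qquad\text{for all integers }j\ge1.$$
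This is possible because the exceptional set has measure at most $(2c)^m\sum_jj^{-2}$. In $\mathbb C^{m+1}=\mathbb R^{2m+2}$, with the real inner product, set
$$\sigma(t)=t^{-\varepsilon}\big(e^{it},e^{i\omega_1t},\dots,e^{i\omega_mt}\big).$$
For $t'=t+2\pi j$ with $j\ge1$, we have $\|\sigma(t)-\sigma(t')\|\gtrsim t^{-3\varepsilon}$. When $t'\le2t$ this follows from the choice of $\omega$, and when $t'>2t$ it follows by comparing norms.

Hence, for $t\ge t_0$ with $t_0$ large, the closed balls of center $\sigma(t)$ and radius $t^{-4\varepsilon}$ are disjoint as $t$ ranges over any one class modulo $2\pi$. On such a ball, the first complex coordinate $x_0$ satisfies $|x_0|\asymp\|x\|\asymp t^{-\varepsilon}$.

*The objective.* Let $\chi$ be smooth, supported in the unit ball and equal to one near $0$. Let $\psi$ be smooth, zero for $t\le t_0$ and one for $t\ge t_0+1$. Let $\phi$ be either $t^{-b}$ with $b>0$, or $\exp(-t^{1/3})$. Define
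$$h(t,x)=\psi(t)\,\chi\big(t^{4\varepsilon}(x-\sigma(t))\big)\Big[\phi(t)+\phi'(t)\frac{\langle x-\sigma(t),\sigma'(t)\rangle}{\|\sigma'(t)\|^2}\Big],$$
$$\Phi(x)=\sum_{t\ge t_0:\ t\equiv\arg x_0\ (2\pi)}h(t,x),$$
with $\Phi(x)=0$ if $x_0=0$. At most one term is nonzero at each point, and the sum is locally finite away from the origin. So $\Phi$ is smooth there.

On the support of a term, the branch $t=t(x)$ has $j$-th derivatives $O(t^{j\varepsilon})$ for $j\geq1$. Also $\sigma^{(j)}=O(t^{-\varepsilon})$, $\|\sigma'\|\asymp t^{-\varepsilon}$ and $\phi^{(j)}=O(\phi)$. The chain rule gives
$$D^j\Phi(x)=O\big(\phi(t)\,t^{4j\varepsilon}\big),$$
and $t\to\infty$ as $x\to0$. Thus $\Phi$ is $C^r$ when $\phi=t^{-b}$ with $b=5r\varepsilon$, and $C^\infty$ when $\phi=\exp(-t^{1/3})$. In both cases its gradient and Hessian vanish at $0$. The origin is therefore a strict saddle of
$$F(x,y)=\Phi(x)-y^2/2.$$

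*The trajectory.* For $t>t_0+1$, the partial derivative $\partial_th$ vanishes at $x=\sigma(t)$. Hence
$$\nabla\Phi(\sigma(t))=\phi'(t)\,\sigma'(t)/\|\sigma'(t)\|^2.$$
So $z(\tau)=(\sigma(t(\tau)),0)$, with $\dot t=-\phi'(t)/\|\sigma'(t)\|^2$, solves $\dot z=-\nabla F(z)$ and converges to the origin.

For $\phi=t^{-b}$, we find $\tau\asymp t^{b+2-2\varepsilon}$ and
$$\|\nabla F(z)\|^2\asymp t^{-2b-2+2\varepsilon}\gtrsim\tau^{-1-b}.$$
If $\beta>1/2$, take $m$ so large that $(1-\beta)(1+b)<\beta$. Lemma 4 applies with $C=I$.

For $\phi=\exp(-t^{1/3})$ and $m=3$, we find $\tau\asymp t^{2/3}\exp(t^{1/3})$ and
$$\|\nabla F(z)\|\asymp t^{-1/3}\exp(-t^{1/3})\asymp(\log\tau)/\tau.$$
At $\beta=2/3$ this gives $\|\nabla F(z(\tau_k))\|^2\asymp\gamma_k\log^2k$. For $\beta>2/3$, the ratio to $\gamma_k$ grows polynomially. Lemma 4 applies in both cases. ∎

### A.5 Proof of Corollary 1

By Lemma 2 and (3), the cluster set is a connected set of isolated critical points. So $\theta_k\to\theta_\infty$. The eigenvalues of $|H_\infty|^{-1}H_\infty$ are $\pm1$, and there are countably many saddles. Theorem 3(3) therefore gives $H_\infty\succ0$ almost surely.

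We now use the original, unmodified variables. Let $T$ be the first $k$ at which $\|C_k\|$ or $\mathbb E_k\|w_{k+1}\|^4$ exceeds $\nu$. Then $\mathbb P(T=\infty)\to1$ as $\nu\to\infty$. Put
$$S_n=\sum_{k<n\wedge T}C_kw_{k+1},\qquad Y_n=n(\theta_n-\theta_\infty)-S_n,$$
$$B_k=I-C_k\int_0^1\nabla^2F\big(\theta_\infty+s(\theta_k-\theta_\infty)\big)\,ds.$$
We have $B_k\to0$, and on $\{T=\infty\}$ the recursion reads $Y_{k+1}=Y_k+B_k(Y_k+S_k)/k$. For each $\delta\in(0,1/4]$ it follows, pathwise on this event, that
$$\|Y_n\|\le O(n^\delta)+\delta\sum_{1\le k<n}(n/k)^{1/4}\|S_k\|/k.$$
Since $\mathbb E\|S_k\|\lesssim\sqrt k$, the sum has expectation $O(\sqrt n)$. As $\delta$ is arbitrary, $Y_n\mathbf 1_{T=\infty}=o_{\mathbb P}(\sqrt n)$.

The predictable quadratic variation of $S_n/\sqrt n$ converges to $\mathbf 1_{T=\infty}H_\infty^{-1}\Gamma_\infty H_\infty^{-1}$. The fourth moments give the conditional Lindeberg condition. Under these two conditions, $S_n/\sqrt n$ converges stably to the centered Gaussian mixture with that covariance (Hall and Heyde, 1980, Corollary 3.1). Stable convergence allows multiplication by the random matrix $\Gamma_\infty^{-1/2}H_\infty$. Letting $\nu\to\infty$ completes the proof. ∎

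## B Auxiliary results

In (B1) and (B2), $(Z_k)$ are real martingale increments with finite conditional variances.

**(B1)** (Dubins and Savage, 1965). For $a,b>0$,
$$\mathbb P\Big(\exists m:\ \sum_{k<m}Z_{k+1}\ge a+b\sum_{k<m}\mathbb E_kZ_{k+1}^2\Big)\le\frac1{1+ab}.$$

**(B2)** For deterministic $\lambda_n>0$, almost surely, for all large $n$ and all $m>n$,
$$\Big|\sum_{k=n}^{m-1}Z_{k+1}\Big|\le\frac{\lambda_n}2\sum_{k=n}^{m-1}\big(Z_{k+1}^2+\mathbb E_kZ_{k+1}^2\big)+\frac{2\log n}{\lambda_n}.$$
Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. Hence $\exp\{\pm\lambda_n\sum Z_{k+1}-\frac{\lambda_n^2}2\sum(Z_{k+1}^2+\mathbb E_kZ_{k+1}^2)\}$ is a supermartingale in $m$ (Bercu and Touati, 2008). It exceeds $n^2$ with probability at most $n^{-2}$, and the Borel–Cantelli lemma applies.

**(B3)** (Łojasiewicz, 1965; Bochnak and Łojasiewicz, 1971). If $F$ is analytic near $0$ and $F(0)=0$, there are $c>0$ and $\vartheta\in[1/2,1)$ such that, near $0$,
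$$\|\nabla F(\theta)\|\ge c|F(\theta)|^\vartheta,\qquad\|\theta\|\,\|\nabla F(\theta)\|\ge c|F(\theta)|.$$

**(B4)** (Yomdin, 1983). Let $F$ be $C^\infty$, let $B$ be a closed ball and let $\varepsilon>0$. There is a constant $c$ such that, for all $\delta\in(0,1]$, the set $F(\{\theta\in B:\|\nabla F(\theta)\|\le\delta\})$ can be covered by at most $c\delta^{-\varepsilon}$ intervals of length $\delta$.

**Lemma 5.** *Let $F$ be analytic, with a critical point at $0$ and $F(0)=0$. Then $2\le p(0)\le1/(1-\vartheta)$. Moreover, for every $A>0$, we have $F(\theta)\gtrsim\|\theta\|^{p(0)}$ near $0$ on the set*
$$W=\{\theta:\ \|\theta\|<1,\ F(\theta)>0,\ \|\theta\|\,\|\nabla F(\theta)\|\le AF(\theta)\}.$$

*Proof.* Along a valley, $F(\sigma(t))\asymp t^{j+l}$. The Lipschitz continuity of $\nabla F$ gives $l\ge j$, and (B3) gives $l\le\vartheta(j+l)$. These are the bounds on $p(0)$.

Suppose $0$ lies in the closure of $W$; otherwise there is nothing more to prove. The set $W$ is globally subanalytic. We use three standard properties of such sets: o-minimality, definable choice and the Puiseux expansion of curves (van den Dries and Miller, 1996).

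By o-minimality, $W$ meets every sphere of small radius $r$. Let $\mu(r)$ be the infimum of $F$ on this intersection, and fix an integer $N>p(0)$. Definable choice gives a curve $\varsigma(r)\in W$ with $\|\varsigma(r)\|=r$ and $F(\varsigma(r))\le\mu(r)+r^N$. For some integer $j$, the arc $\sigma(t)=\varsigma(t^j)$ is analytic at $0$.

Write $\sigma=t^ju+o(t^j)$ and $\nabla F(\sigma)=t^lv+o(t^l)$ with $v\ne0$. This is possible because $F(\sigma)>0$. Integrating along the arc gives
$$F(\sigma(t))=\frac j{j+l}\langle u,v\rangle\,t^{j+l}+o(t^{j+l}).$$
Membership in $W$ forces $F(\sigma(t))\gtrsim t^{j+l}$, so $\langle u,v\rangle>0$. Thus $\sigma$ is a valley, and its order is at most $p(0)$. Therefore $\mu(r)\ge F(\varsigma(r))-r^N\gtrsim r^{p(0)}$. ∎
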